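# How Much Sorting Does Minimum Training Error Discretization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for discretizing a numerical range with minimum Training Set Error (*TSE*) begin by sorting the $n$ examples. For fixed numbers of classes and intervals, this step dominates their running time. We determine how much of it is needed.

In the worst case $n\log_2 n-O(n)$ comparisons are needed, already for two classes and two intervals. For samples from piecewise continuous noisy sources, we determine the optimal expected number of comparisons to within $o(n\log n)$. If at most one more interval is allowed than the Bayes rule uses, then under mild conditions the exact optimum can be found in linear expected time. With two or more spare intervals, $\Theta(n\log n)$ comparisons are necessary. For two classes with label noise $0<\eta<1/2$, the coefficient of $n\log_2n$ is then $\eta+(1-2\eta)/\ln\frac{1-\eta}{\eta}$, while for pure noise it is $1/2$.

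The lower bounds rest on a general inequality: on random keys, every comparison algorithm can be simulated by reading on average one binary digit per comparison, plus $O(n)$ digits in all.

## 1. Introduction

Suppose that $n$ labeled numbers are given in no particular order. We wish to cut their range into at most $k$ labeled intervals so that as few examples as possible are misclassified. The standard solution sorts the examples and then searches the cut points by dynamic programming. With $m$ classes the search takes $O(kmn)$ time, so for fixed $k$ and $m$ it is asymptotically cheaper than the sort.

Elomaa and Rousu (2002) accelerated the search by restricting it to *alternation points*, where the frequency order of the classes changes. They also argued that discretization cannot be faster than sorting, since discretizing examples with pairwise different labels sorts them. That argument uses $n$ classes and $n$ intervals. It leaves open the usual case, in which both numbers are small. Can cut points then be pruned before the data is ordered, and how much ordering remains to be done?

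The answer depends on overfitting. When the source has a use for the cuts, a coarse ordering rules out almost all of their possible positions. When two cuts are left over, the optimum spends them on a chance cluster of minority examples. An exact algorithm must then verify that no better cluster hides anywhere in the range. This requires locating nearly all minority examples, and enough majority examples to separate them. We compute the cost of doing so, including its leading constant.

Section 2 defines the problem, reviews earlier work, and states the main theorem. Section 3 describes the near-optimal discretizations of a random sample. Section 4 gives the algorithms and Section 5 the matching lower bounds. Section 6 evaluates the bounds on standard sources, and Section 7 concludes.

## 2. Minimum *TSE* Discretization of Unordered Samples

A sample $S$ consists of $n$ examples $(x_i,y_i)$ with distinct values $x_i\in(0,1)$ and labels from a set $C$ of $m$ classes. The integers $k,m\ge2$ are fixed, and $\log$ means $\log_2$. We write $n_c(I)$ for the number of examples of class $c$ in an interval $I$, and $n(I)$ for the number of all examples in it.

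A *$j$-labeling* is a function $f:[0,1]\to C$ that is constant on each part of a partition into at most $j$ intervals. Its *cuts* are its discontinuities, and $\mathrm{err}(f)$ is the number of examples it misclassifies. Let $E_j$ be the least error of a $j$-labeling, with $E_0=\infty$. The *regret* of $f$ is $\mathrm{err}(f)-E_k$. The value of the last two cuts is
$$\Lambda=E_{k-2}-E_k .$$

An algorithm reads labels freely and accesses values by comparisons. It may be randomized, but it must always return an optimal discretization with at most $k$ intervals. We assume that it also returns $E_k$, which takes only $O(n)$ further comparisons.

### 2.1 Earlier Work

The algorithms of Maass (1994), Fulton, Kasif, and Salzberg (1995), Auer (1997), and Birkendorf (1997) operate on ordered data. So does that of Damaschke (2010), which handles two classes in linear time for any $k$. On an unordered sample they all spend at least $n\log n-O(n)$ comparisons.

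For binary splits, CLOUDS (Alsabti, Ranka & Singh, 1998) and BOAT (Gehrke et al., 1999) discard unsorted buckets by bounding the impurity attainable inside them. Our first algorithm adapts this idea to $k$ intervals. MABSplit (Tiwari et al., 2022) saves time by sampling, but it works with histogram bins and may err. Gonzalez, Sahni, and Franta (1977) compute the related one-sample Kolmogorov–Smirnov statistic in linear time, using arithmetic on a known distribution function. We know of no earlier determination of the comparison cost of exact discretization on random samples.

Chan (2010) and Afshani, Barbay, and Chan (2017) prove comparison lower bounds by assigning each input to a cell of a hierarchical subdivision. We use the same picture, but their accounting loses a constant factor. To avoid the loss we use the chain polytope of Stanley (1986) and its approximation by a box and a simplex, due to Kahn and Kim (1995). Cardinal et al. (2010) used these tools to obtain the sharp constant for producing a prescribed partial order. In our problem, the order that must be produced depends on the data.

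### 2.2 Sources and the Main Result

We draw examples independently. Since only comparisons are made, a continuously distributed value may be taken to be uniform on $[0,1]$. Let $p_c(x)$ be the probability of class $c$ at $x$.

We call $p$ a *source* if a finite set $Z\supseteq\{0,1\}$ divides $[0,1]$ into open *segments* on each of which

- every $p_c$ is positive and uniformly continuous, and
- every difference $p_c-p_h$ is everywhere positive, everywhere negative, or identically zero.

Thus a source has finitely many jumps and alternation points.

The *risk* of $f$ is $\Pr[f(x)\ne y]$. Let $R_j$ be the least risk of a $j$-labeling, with $R_0=\infty$. Let $p_{(1)}\ge p_{(2)}$ be the two largest class probabilities, and put
$$B=\int_0^1(1-p_{(1)}),\qquad Q=\int_0^1p_{(2)},\qquad r=\frac{p_{(2)}}{p_{(1)}},\qquad \rho=\inf_{x\notin Z}\frac1{r(x)},\qquad \kappa=\int_0^1\rho^\gamma\,d\gamma .$$
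So $B$ is the Bayes error, and $\kappa=(\rho-1)/\ln\rho$, read as $1$ if $\rho=1$. Let $s$ be the least $j$ with $R_j=B$. Fix an $s$-labeling $b$ of risk $B$ that is constant on each segment. A segment is *tied* if $p_{(1)}=p_{(2)}$ on it.

A labeling of risk above $B$ can be improved by inserting one interval. Hence $R_{k-2}>R_k$ if $k\le s+1$, whereas $R_{k-2}=R_k=B$ if $k\ge s+2$.

A *template* consists of labels $c_1,\dots,c_q$, with $q\le k$ and neighbors distinct, and thresholds $0\le t_1\le\dots\le t_{q-1}\le1$ separating them. A label may receive an empty interval. Every $k$-labeling is described by a template, apart from its values at the cuts.

A pair $(P,c)$ of a segment and a class is *critical* if some template of risk $R_k$ has a threshold $t_i\in P$ with $c\in\{c_i,c_{i+1}\}$. Let $\mu$ be the sum of $\int_Pp_c$ over the critical pairs. Define
$$F(n)=\begin{cases}\frac12\,\mu\, n\log n&\text{if }k\le s+1,\\[1ex] (B+\kappa Q)\,n\;\mathbb E\log\dfrac n{1+\Lambda}&\text{if }k\ge s+2.\end{cases}$$

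**Theorem 1** *For every source, the least expected number of comparisons needed to find a TSE-optimal discretization with at most $k$ intervals is $F(n)+o(n\log n)$.*

The upper bound is Theorem 3, whose algorithm does not know the source. The lower bound is Theorem 6, which also covers algorithms that do.

## 3. Near-Optimal Discretizations of Random Samples

We write *whp* for "with probability tending to one". Implied constants may depend on $k$, $m$, and the source.

Apply Bernstein's inequality to all intervals with endpoints in $\frac1n\mathbb Z$. It follows that, with probability $1-O(n^{-2})$, all intervals $I$ and classes $c$ satisfy
$$\Big|n_c(I)-n\int_Ip_c\Big|=O\big(\sqrt{n|I|\log n}+\log n\big).\tag1$$
In particular, the error of every $k$-labeling is within $O(\sqrt{n\log n})$ of $n$ times its risk. So whp $\Lambda=\Omega(n)$ if $k\le s+1$, and $\Lambda=O(\sqrt{n\log n})$ otherwise.

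### 3.1 At Most One Spare Interval

Call a source *separated* if, for some $d>0$, we have $|p_c-p_h|=\Omega(\mathrm{dist}(x,Z)^d)$ on every segment where $p_c\ne p_h$.

**Lemma 1** *Let $k\le s+1$.*

*(a) If $(P,c)$ is critical, there is a side, left or right, with the following property. For every $t\in P$, some template of risk $R_k$ has a threshold at $t$ adjacent to $c$, and does not use $c$ on that side of $t$ within $P$.*

*(b) For every $\delta>0$ there is $\delta'>0$ such that, if a template of risk at most $R_k+\delta'$ has $t_i\in P$ at distance at least $\delta$ from $Z$, then $(P,c_i)$ and $(P,c_{i+1})$ are critical.*

*(c) If the source is separated and $\mu=0$, a template with a threshold at distance $\delta$ from $Z$ has risk $R_k+\Omega(\delta^{d+1})$.*

**Proof** (a) Take a template witnessing criticality, and let $c_\alpha,\dots,c_\omega$ be the labels adjacent to its thresholds in $P$. Both $c_\alpha$ and $c_\omega$ receive positive length in $P$. We could instead give all of $P$ to the most probable label in this list, so by optimality both are most probable in the list. Moving all these thresholds to $t$ therefore keeps the risk optimal.

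If $c_\alpha=c_\omega$, deleting the labels between them would give $R_{k-2}=R_k$. So they differ, and one of them is not $c$.

(b) The templates form a compact set on which the risk is continuous. A sequence of counterexamples with $\delta'\to0$ would have a limit point witnessing criticality.

(c) Group the templates into finitely many compact types, by fixing the labels and assigning the thresholds, in order, to closures of segments. In a type without an optimal template, the excess risk is bounded away from zero.

In any other type, the segments contribute to the risk independently. The contribution of $P$ is least when $P$ goes to the most probable of its available labels $c_\alpha,\dots,c_\omega$. Only one position in this list is most probable, since sharing $P$ between two would give $\mu>0$. A threshold in $P$ at distance $\delta$ from $Z$ leaves an end piece of $P$ of length $\delta$ to the other positions. By separation this costs $\Omega(\delta^{d+1})$. □

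The proof of (a) also shows that, for $k\le s+1$, we have $\mu=0$ unless two classes are equally probable on a whole segment.

### 3.2 The Value of Spare Intervals

The next two lemmas are versions of classical estimates for maximal segment scores (see Karlin & Dembo, 1992).

Give each example an independent *priority* $u_i$, uniform on $[0,1]$. For $\varphi:[0,1]\to[0,1]$, obtain $S_\varphi$ from $S$ by deleting the examples with $y_i=b(x_i)$ and $u_i>\varphi(x_i)$.

A *patch* is a subinterval $I$ of a segment, together with a $k$-labeling $f$ that differs from $b$ throughout $I$. Its *gain* on a set of examples is the number of them in $I$ that agree with $f$, minus the number that agree with $b$. The maximal patches of $f$ are its *detours*, and there are $O(1)$ of them. A detour is *inner* if neither endpoint is in $Z$. Replacing an inner detour by $b$ saves at least two intervals.

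**Lemma 2** *Suppose that $\varphi\ge\lambda r+\delta$ on a set $W$, for constants $\lambda>1$ and $\delta>0$. There is $q<1$ such that the following holds for all $w\ge1$ and real $G$. Given all the values, a given example lies with probability $O(q^w\lambda^{-G})$ in a patch $I\subseteq W$ that has $n(I)\ge w$ and gain at least $G$ on $S_\varphi$.*

**Proof** For a fixed patch, the contributions $X$ of the examples to the gain are independent, and
$$\mathbb E\lambda^X\le1-(1-1/\lambda)(\varphi p_{(1)}-\lambda p_{(2)})\le q_0:=1-(1-1/\lambda)\delta/m .$$
The given example lies in at most $j$ runs of $j$ consecutive examples. Each run has at most $m^k(j+1)^k$ labelings. Markov's inequality bounds the probability by $\lambda^{-G}\sum_{j\ge w}m^k(j+1)^{k+1}q_0^j$. □

**Lemma 3** *Fix $\lambda>1$ and $\gamma>0$. Draw $M\ge n^{\gamma-o(1)}$ red points and at most $\lambda M$ blue points independently in an interval, from densities within a factor $1+o(1)$ of uniform. Whp, red points outnumber blue ones in some subinterval by at least $(\gamma-o(1))\log_\lambda n$.*

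**Proof** Fix a small $\delta>0$ and put $\nu=\lambda(1+\delta)/(1-\delta)$. Couple the points with two independent homogeneous Poisson processes of means $(1-\delta)M$ and $\nu(1-\delta)M$. Whp the red points contain the first process and the blue points are contained in the second.

Let $G=(\gamma-\delta)\log_\nu n$. Cut the interval into pieces in which the two means are $w=G/(\nu-1)$ and $\nu w$. By Stirling's formula, a piece has at least $\nu w$ points of the first process and at most $w$ of the second with probability at least
$$e^{-w(\nu-1)\ln\nu}\,w^{-O(1)}=n^{-\gamma+\delta-o(1)}.$$
There are at least $n^{\gamma-o(1)}$ independent pieces, so whp one of them has excess at least $G$. Let $\delta\to0$. □

**Lemma 4** *Let $k\ge s+2$.*

*(a) For every constant $\lambda>\rho$, whp $\Lambda\ge\log_\lambda n$.*

*(b) If $\rho>1$, whp $\Lambda=(1+o(1))\log_\rho n$.*

*(c) If some segment is tied, $\Lambda/\sqrt n$ is bounded away from zero in probability.*

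*(d) Suppose that, for some $d>0$, the margin $p_{(1)}-p_{(2)}$ is $\Omega(\mathrm{dist}(x,Z)^d)$ everywhere and $O(|x-z|^d)$ on one side of some $z\in Z$. Then whp $\Lambda=n^{d/(2d+1)+o(1)}$.*

**Proof** For the lower bounds we choose $k$ disjoint intervals, called *windows*, in one segment. An optimal $(k-2)$-labeling is constant on one of them. Hence $\Lambda\ge G$ if each window contains, for each class $c$, an interval in which another class $h$ outnumbers $c$ by $G$. We take $h$ to be the most probable class other than $c$.

For (a), take windows of length $1/\log n$ near a point where $1/r<\lambda$. Apply Lemma 3 with $\gamma=1$ and a ratio slightly below $\lambda$.

For (c), take windows of constant length $w$ in a tied segment. For (d), take windows of length $w=n^{-1/(2d+1)}$ next to $z$. Given the values, the running count of $h$ minus $c$ in a window is a walk of $\Theta(nw)$ independent bounded steps. Their variances are bounded below, and their means are at least $-O(1/\sqrt{nw})$. A Brownian motion with bounded drift almost surely takes positive values. By the invariance principle, the maximum of the walk divided by $\sqrt{nw}$ is therefore bounded away from zero in probability.

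For the upper bound in (b), apply Lemma 2 with $\varphi=1$ and any $\lambda\in(1,\rho)$. Whp every patch has gain at most $(1+o(1))\log_\rho n$. If an optimal $k$-labeling has an inner detour, then $\Lambda$ is at most its gain. Otherwise, each of its detours that holds an example holds the first or last example of a segment, and whp has gain at most $\log\log n$. In that case $\Lambda\le\mathrm{err}(b)-E_k=O(\log\log n)$.

For the upper bound in (d), note that $\mathrm{err}(b)-E_k$ is a sum of $O(1)$ gains of single-label patches. By (1), such a patch $I$ gains at most
$$O\big(\sqrt{n|I|\log n}+\log n\big)-\Omega\big(n|I|^{d+1}\big)\le n^{d/(2d+1)+o(1)}.\qquad\square$$

The case $d=1$ is the cube-root scale of Kim and Pollard (1990).

### 3.3 Stability of the Cuts

The loss functions of $k$-labelings form a VC class, and hence a Donsker class. We use two published facts.

- For a uniformly bounded Donsker class, the functions whose empirical mean is within $o(n^{-1/2})$ of the minimum form a set whose $L_2$ diameter tends to zero in probability (Caponnetto & Rakhlin, 2006).
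- If $\delta_n\to0$, the supremum of the left side of (1) over $|I|\le\delta_n$ is $o(\sqrt n)$ in probability. This is asymptotic equicontinuity (van der Vaart & Wellner, 1996).

**Lemma 5** *Suppose that $k\le s+1$ or that some segment is tied. Let $f^\ast$ be an optimal $k$-labeling and fix $\delta>0$. Whp, every cut of every $k$-labeling with regret at most $\sqrt n/\log n$ lies within $\delta$ of $Z$ or of a cut of $f^\ast$.*

**Proof** Let $f$ have regret at most $\sqrt n/\log n$. The squared $L_2$ distance between the losses of $f$ and $f^\ast$ is at least $\int_{f\ne f^\ast}\min_cp_c$. By the first fact and positivity, whp the set $\{f\ne f^\ast\}$ has measure $o(1)$, uniformly over all such $f$.

Suppose that a cut $t$ of $f$ violates the claim. Then $f^\ast$ has a constant label $c$ on $(t-\delta,t+\delta)$. The point $t$ lies in the closure of a maximal interval $I$ on which $f\ne c$, and $|I|=o(1)$. Relabeling $I$ with $c$ saves two intervals. So $f$ classifies at least $\Lambda-\sqrt n/\log n$ more examples of $I$ correctly than $c$ does.

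If $k\le s+1$, this contradicts $n(I)=o(n)$. Otherwise $f^\ast$ has risk $B+o(1)$, so $c$ is a most probable class on this segment. By the second fact, the advantage of $f$ on $I$ is $o(\sqrt n)$, contrary to Lemma 4(c). □

## 4. Pruning Before Sorting

### 4.1 Discretization in Linear Time

The *halving algorithm* maintains an ordered sequence of internally unsorted buckets, with their class counts. Some buckets are *live*. Initially $S$ is a single live bucket. While a live bucket exists, the algorithm performs the following round.

1. Split every live bucket at its median into two live buckets. Let $\beta$ be the largest size of a live bucket.
2. Among the templates with all thresholds on bucket borders, find the least error $U$.
3. Keep a bucket live only if it has at least two examples and some such template, of error at most $U+k\beta$, has a threshold at its left border.

It then returns a template of error $U$. Steps 2 and 3 take constant time per bucket, by a forward and a backward pass of the usual dynamic program over border, label, and number of intervals.

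**Theorem 2** *The halving algorithm always finds an optimal discretization in $O(n\log n)$ time. If $k\le s+1$ and the source is separated with $\mu=0$, its expected time is $O(n)$.*

**Proof** Fix an optimal discretization. We claim that each of its thresholds stays on a bucket border or inside a live bucket. Indeed, rounding the thresholds left to bucket borders adds at most $k\beta$ errors. So $E_k\le U\le E_k+k\beta$, and the rounded template keeps the required buckets live. At the end, $U=E_k$. There are $O(\log n)$ rounds, each taking linear time.

Now assume (1). A bucket that survives round $\ell$ has at its left border a threshold of a template with regret at most $2k\lceil n/2^\ell\rceil$. By Lemma 1(c), this border lies within
$$\delta_\ell=O\Big(\big(2^{-\ell}+\sqrt{\log n/n}\big)^{1/(d+1)}\Big)$$
of $Z$. Hence $O(n\delta_\ell)$ examples survive, in $O(2^\ell\delta_\ell)$ buckets.

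Since $\sum_\ell\delta_\ell=O(1)$, the median computations take $O(n)$ time in total. Only $n^{1-\Omega(1)}$ buckets are ever created, so the dynamic programs take $o(n)$ time. The failure of (1) contributes $o(1)$ to the expectation. □

### 4.2 An Algorithm for All Sources

To reach the optimal constant, we must locate different examples of the same region with different precision. Fix $\varepsilon$ such that $J=1/\varepsilon$ is an integer.

Let $L=\lfloor\log(n/\log n)\rfloor$, and sort the first $2^L-1$ examples with $O(n)$ comparisons. These are the initial *anchors*. Those whose ranks are multiples of $2^{L-\ell}$ divide the range into $2^\ell$ open *cells of depth $\ell$*. By the standard bound on uniform spacings and (1), whp each such cell has length at most $2^{-\ell}\log n$ and holds $O(n2^{-\ell}\log n)$ examples.

Every other example has a current cell, initially of depth $0$. To *advance* it is to find its cell at the next depth, with one comparison. At depth $L$, advancing instead inserts it by binary search among the anchors in its cell. It then becomes an anchor. The cell of an anchor is its own value. The final insertions cost $O(n\log\log n)$ comparisons whp. The total cost is always $O(n\log n)$, so bounds that hold whp suffice.

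Given a labeling $f$, example $i$ is a *certain error* if $f\ne y_i$ throughout its cell. It is *ambiguous* if $f=y_i$ on some but not all of its cell, in which case the cell contains a cut of $f$. Let $\mathrm{lo}(f)$ count the certain errors, and let $\mathrm{hi}(f)$ count these together with the ambiguous examples. Then $\mathrm{lo}(f)\le\mathrm{err}(f)\le\mathrm{hi}(f)$. Advancing never decreases $\mathrm{lo}(f)$ and never creates ambiguity.

A *leader* is a $k$-labeling that minimizes $\mathrm{lo}$. A leader without ambiguous examples is optimal. As soon as the algorithm picks such a leader, it distributes the examples into its intervals with $O(n)$ comparisons and stops.

**Step 1.** Advance all examples to depth $\lceil\log\log n\rceil$, and call the cells of this depth *coarse*. Let $U$ be the least value of $\mathrm{hi}$ over the $k$-labelings. An example is *active* if it is now ambiguous for some $k$-labeling with $\mathrm{lo}\le U$.

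If every $(k-2)$-labeling has $\mathrm{lo}>U+n/\sqrt{\log n}$, all examples are *regular*. Otherwise, for a coarse cell $V$ and a class $c$, let $\hat r(V,c)$ be the largest ratio $n_h(V')/n_c(V')$, where $h\ne c$ and $V'$ is $V$ or an adjacent coarse cell. A non-anchor $i$ in $V$ is a *reserve* if $u_i>\hat r(V,y_i)+2\varepsilon$. All other examples are regular.

**Step 2.** Perform rounds $j=1,\dots,J$. If $j<J$, advance all active regular examples to depth at least $\lceil j\varepsilon L\rceil$. If $j=J$, make all regular examples anchors. End each round by doing the following $\lfloor\varepsilon^2n\rfloor$ times: pick a leader and make one of its ambiguous examples an anchor.

**Step 3.** Repeatedly pick a leader and advance, once, its ambiguous example with the smallest $u_i$.

The quantities used depend only on the labels of $f$ and on the positions of its cuts relative to the anchors. They can therefore be computed in polynomial time without comparisons. The algorithm always stops with an optimal discretization.

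**Theorem 3** *On every source, this algorithm makes at most $F(n)+(O(\varepsilon)+o(1))\,n\log n$ expected comparisons.*

**Proof** All statements below hold whp. Coarse cells have length $\Theta(1/\log n)$, so $\mathrm{hi}-\mathrm{lo}=O(n/\log n)$ after Step 1. The loops that end the rounds cost at most $\varepsilon n\log n$ in total.

Call a $k$-labeling a *contender* if $\mathrm{lo}(f)\le E_k$. Every leader is a contender, and the ambiguous examples of a contender are active. Thus, when the loop of round $j$ begins, a contender has at most $\beta_j$ ambiguous regular examples, where $\beta_j=n^{1-j\varepsilon}\log^3n$ for $j<J$ and $\beta_J=0$.

We use the following stopping criterion. Suppose that, when this loop begins, all cuts of all contenders lie within $2\delta$ of $Z$ or of a cut of one optimal labeling. Then only $O(\delta n)$ examples are ambiguous for any contender. If $\delta$ is small enough in terms of $\varepsilon$, the algorithm stops in this round. Fix such a $\delta$.

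*Case 1: $k\le s+1$.* Since $\Lambda=\Omega(n)$, all examples are regular. Labelings with $\mathrm{lo}\le U$ have risk $R_k+o(1)$. By Lemma 1(b), at most $(\mu+o(1))n$ examples are active. In the first round with $j\varepsilon>1/2$, contenders have regret at most $\beta_j\le\sqrt n/\log n$. By Lemma 5 the algorithm stops no later than this round, within the claimed cost.

*The reserves when $k\ge s+2$.* Now $\Lambda=O(\sqrt{n\log n})$, so Step 1 selects reserves. Let $i$ be a reserve in $V$ and let $x\in V\setminus Z$. Either $V$ or one of its neighbors lies wholly in the segment of $x$, and its class frequencies are $p_h(x)+o(1)$. As $\hat r(V,y_i)<1$, the frequency of $y_i$ there is at least $1/m$. Hence $p_h(x)/p_{y_i}(x)<u_i-\varepsilon$ for all $h\ne y_i$.

Consequently $b=y_i$ on $V$, and $u_i>r(x_i)+\varepsilon$. So the regular examples include $S_\varphi$, where
$$\varphi=\min(1,r+\varepsilon).$$
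Outside $O(1)$ coarse cells we have $\hat r(V,b(x))=r(x)+o(1)$ for $x\in V$. There are therefore at most $(B+Q+2\varepsilon+o(1))n$ regular examples.

*Case 2: $k\ge s+2$ and $\rho=1$.* We show that the algorithm stops no later than the first round with $\beta_j\le\Lambda/\log^2n$. The depth of that round is at most $\log\frac n{1+\Lambda}+(\varepsilon+o(1))\log n$, which gives the claimed cost.

Let $f$ be a contender when the loop of this round begins. It makes at most $E_k+\beta_j$ errors on regular examples.

Choose $\zeta\in(0,\varepsilon]$ so that $M=\{r\le1-\zeta\}$ contains every point of an untied segment at distance at least $\delta$ from $Z$. All reserves lie in $M$. Put $M'=\{r\le1-\zeta/2\}$. By the uniform law of large numbers, the errors of $f$ and $b$ on $S_\varphi$ differ by
$$n\int_{f\ne b}\big(\varphi p_{(1)}-p_{f(x)}\big)\,dx+o(n).$$
This difference is at most $\beta_j=o(n)$, because $b$ makes all its errors on $S_\varphi$. The integrand is nonnegative, and it is at least $\zeta/(2m)$ on $M'$. So $\{f\ne b\}\cap M'$ has measure $o(1)$.

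By uniform continuity, every detour of $f$ that meets $M$ now has length $o(1)$ and lies in $M'$. Lemma 2 with $W=M'$ bounds its gain on $S_\varphi$, and hence on the regular examples, by $O(\log n)$.

Replace these detours by $b$, obtaining $g$. Each has an endpoint inside its segment, so no replacement increases the number of intervals. The labeling $g$ is correct on all reserves, so its regret is at most $\beta_j+O(\log n)$. By Lemma 4(a), this is less than $\Lambda$. Hence $g$ is not a $(k-2)$-labeling, and none of the replaced detours was inner.

It follows that every cut of $f$ in an untied segment lies within $2\delta$ of $Z$. On tied segments $f=g$, and Lemma 5 applies to $g$. The stopping criterion is met.

*Case 3: $k\ge s+2$ and $\rho>1$.* Steps 1 and 2 cost at most $(B+Q+3\varepsilon+o(1))\,n\log n$. By Lemma 4(b), it remains to bound Step 3 by $((\kappa-1)Q+o(1))\,n\log n$.

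Let $f$ be a leader in Step 3. All of $S_\varphi$ consists of anchors, and $\mathrm{lo}(f)\le\mathrm{err}(b)$. So the gains on $S_\varphi$ of the detours of $f$ have a nonnegative sum. By Lemma 2 each is at most $O(\log n)$, so each is at least $-O(\log n)$. By Lemma 2 again, each detour holds fewer than $\log^2n$ examples. By (1), its length is $O(\log^2n/n)$.

Removing an inner detour $I$ raises $\mathrm{lo}$ by
$$A(I)=\#\{i:x_i\in I,\ y_i=f(x_i)\}-\#\{i:y_i=b(x_i),\ \text{the cell of $i$ lies in }I\}.$$
Fix $\lambda>\rho$. After the removal, one of the windows in the proof of Lemma 4(a) contains no cut. Its label is that of $b$, because detours are shorter than windows. Inserting an interval there lowers $\mathrm{lo}$ by at least $\log_\lambda n$. As $f$ is a leader, $A(I)\ge\log_\lambda n$.

Suppose that Step 3 now advances example $i$, and let $u_0<u_i$. No example of $S_{u_0}$ is ambiguous for $f$. So each example of $S_{u_0}$ that lies in an inner detour $I$ and agrees with $b$ has its whole cell in $I$. Thus every inner detour has gain at least $A(I)\ge\log_\lambda n$ on $S_{u_0}$. Moreover, the cell of $i$ contains a cut of $f$. That cut lies in the closure of an inner detour or within $O(\log^2n/n)$ of $Z$.

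To count the advances, fix an interval $W$ in a segment, and let $r_0=\sup_Wr$. Fix constants $u_0\in(r_0,1)$ and $\lambda_0\in(1,u_0/r_0)$, and put $\theta=\log_\lambda\lambda_0$. *Mark* the examples that lie in a patch inside $W$ with gain at least $\log_\lambda n$ on $S_{u_0}$. By Lemma 2 and Markov's inequality, at most $n^{1-\theta+o(1)}$ examples are marked.

Consider the reserves in $W$ with priority above $u_0$, ignoring the $o(n)$ of them within two coarse cells of an end of $W$. Step 3 advances such a reserve from depth $\ell$ only if it is within $O(2^{-\ell}\log n)$ of a marked example. By (1), at most $n^{2-\theta+o(1)}2^{-\ell}$ examples are that close. Hence all but $o(n)$ of these reserves are advanced at most $((1-\theta)^++o(1))\log n$ times in Step 3.

Cover the values and priorities by a finite grid that respects $Z$. Apply this bound in each box where $u_0>r_0$, and the trivial bound $L+1$ in the others. Now refine the grid and let $\lambda\to\rho$ and $\lambda_0\to u_0/r_0$. By bounded convergence, the upper limit of the cost of Step 3, divided by $n\log n$, is at most
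$$\int_0^1p_{(1)}(x)\int_{r(x)}^1\Big(1-\log_\rho\frac u{r(x)}\Big)^+du\,dx=Q\int_1^\rho(1-\log_\rho z)\,dz=(\kappa-1)Q.\qquad\square$$

## 5. Limits of Pruning

### 5.1 From Comparisons to Digits

For the lower bounds we may fix the algorithm's random bits. We simulate it by reading binary digits of the values. From now on, the *cell* of an example is the open dyadic interval determined by the digits read from it. To answer a comparison, we read the next digit of the example with the larger cell, breaking ties by index, until the two cells are disjoint. Let $D$ be the total number of digits read, and $T$ the number of comparisons.

**Theorem 4** *Let the values be independent and uniform, and let the labels depend on them in any way. Every comparison algorithm satisfies*
$$\mathbb ED\le\mathbb ET+\big(1+4\log(3em)\big)n .$$

**Proof** Let $d_i$ be the least distance from $x_i$ to a value compared with it, or $1$ if there is none. A cell is halved only while it contains the other value in the comparison. Hence $D\le n+\sum_i\log(1/d_i)$.

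Fix a label vector and a leaf of the resulting comparison tree. Let $\prec$ be the partial order established at this leaf. Let $\mathcal O\subseteq[0,1]^n$ be the set of value vectors that reach it, and $V>0$ its volume. Put
$$g_i^-=x_i-\max(\{0\}\cup\{x_j:j\prec i\}),\qquad g_i^+=\min(\{1\}\cup\{x_j:j\succ i\})-x_i .$$
Then $d_i\ge\min(g_i^-,g_i^+)$.

Stanley (1986) showed that $x\mapsto g^-$ is, up to null sets, a volume-preserving bijection from $\mathcal O$ onto the *chain polytope*
$$\mathcal K=\Big\{g\ge0:\sum_{i\in H}g_i\le1\text{ for every chain }H\Big\}.$$
By reflection, so is $x\mapsto g^+$.

Following Kahn and Kim (1995), let $a$ maximize $\prod a_i$ over $\mathcal K$. The box $\prod[0,a_i]$ lies in $\mathcal K$, so $\prod a_i\le V$. First-order optimality gives $\sum g_i/a_i\le n$ on $\mathcal K$. The indicator of $\mathcal K$ is therefore at most $\exp(n-\sum g_i/a_i)$.

Let $\psi(z)=\max(1,z^{-1/2})$. Then $(a_i/d_i)^{1/4}\le\sqrt{\psi(g_i^-/a_i)\,\psi(g_i^+/a_i)}$, and the Cauchy–Schwarz inequality gives
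$$\int_{\mathcal O}\prod_i\Big(\frac{a_i}{d_i}\Big)^{1/4}dx\le\int_{\mathcal K}\prod_i\psi\Big(\frac{g_i}{a_i}\Big)dg\le\Big(e\int_0^\infty\psi(z)e^{-z}dz\Big)^n\prod_ia_i\le(3e)^n\prod_ia_i .$$
Thus $\int_{\mathcal O}\prod d_i^{-1/4}\le(3e)^nV^{3/4}$.

Over the leaves we have $\sum V=1$ and, by Kraft's inequality, $\sum2^{-T}\le1$. Hölder's inequality gives $\sum2^{-T/4}V^{3/4}\le1$. Summing also over all $m^n$ label vectors, we obtain
$$\mathbb E\Big[2^{-T/4}\prod_id_i^{-1/4}\Big]\le(3em)^n .$$
Take logarithms and apply Jensen's inequality. □

### 5.2 The Digits That Must Be Read

Define $\mathrm{lo}$ from the final dyadic cells. Every $k$-labeling $f$ whose intervals have positive length satisfies
$$\mathrm{lo}(f)\ge E_k.\tag2$$
Indeed, move each example that is not a certain error, within its cell, to a point where $f$ classifies it correctly. All comparisons keep their outcomes, so the algorithm still returns $E_k$. But the optimum of the new sample is at most $\mathrm{lo}(f)$.

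An example in a dyadic interval $v$ is *split at $v$* if its final cell is a proper subset of $v$. Then $D$ is the sum, over all $v$, of the number of examples split at $v$.

Let $k\ge3$, and let $g$ be an optimal $(k-2)$-labeling with intervals of positive length. Suppose that $g$ has the constant label $c$ on $v$. Relabel an interval $I$ strictly inside $v$ with a class $h\ne c$. The new labeling has error $E_k+\Lambda-n_h(I)+n_c(I)$. Examples of classes $c$ and $h$ in $v$ that are not split at $v$ are not certain errors for it. Applying (2), first to an $I$ without examples and then to any $I$, gives
$$\#\{\text{examples of class $h$ in $v$ not split at }v\}\le\Lambda,\tag3$$
$$n_h(I)-\#\{\text{examples of class $c$ in $I$ split at }v\}\le\Lambda.\tag4$$
Let $n_{(1)}(v)\ge n_{(2)}(v)$ be the two largest class counts in $v$. Taking $I$ to contain all examples of $v$, we conclude that
$$\#\{\text{examples split at }v\}\ge n(v)-n_{(1)}(v)+n_{(2)}(v)-m\Lambda.\tag5$$

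**Theorem 5** *For two classes and every fixed $k\ge2$, TSE-optimal discretization needs $n\log n-O(n)$ expected comparisons on a worst-case input.*

**Proof** Draw uniform values and let the labels alternate along their sorted order. Then $E_j=\lceil(n-j)/2\rceil$ for $1\le j\le n$.

If $k\ge3$, then $\Lambda=1$. By (5), at most three examples are unsplit at any $v$ that contains no cut of $g$. If $k=2$, every $2$-labeling has regret at most two. Apply (2) to a cut just inside an end of $v$, with each order of the labels. At most two examples of each class are then unsplit at $v$.

At depth $\ell$, the at most $k$ exceptional intervals hold $O(n2^{-\ell}+\log n)$ examples in expectation. So the expected number of splits at this depth is $n-O(2^\ell+n2^{-\ell}+\log n)$. Sum over $\ell\le\log n$ and apply Theorem 4. □

**Theorem 6** *On every source, every algorithm makes at least $F(n)-o(n\log n)$ expected comparisons.*

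**Proof** By Theorem 4 it suffices to count splits.

*Case 1: $k\le s+1$.* Let $(P,c)$ be critical and let $v\subset P$. Suppose that the side in Lemma 1(a) is the left; the other case is symmetric. Choose $t\in v$ to the right of all examples in $v$, and take the template of the lemma. Perturb it, without crossing an example, so that its intervals have positive length.

By (1), this labeling has regret $O(\sqrt{n\log n})$. It misclassifies all examples of class $c$ in $v$, yet it uses $c$ somewhere in $v$. By (2), all but $O(\sqrt{n\log n})$ of these examples are split at $v$. Hence whp there are at least $(\mu-o(1))n$ splits at each depth between $\log\log n$ and $\frac12\log n-\log\log n$.

*Case 2: $k\ge s+2$ and $\rho=1$.* Consider a depth between $\log\log n$ and $\log\frac n{1+\Lambda}-2\log\log n$. Both $\Lambda$ and the error term in (1) are $o(n|v|)$ at this depth. The $O(1)$ intervals $v$ that contain a cut of $g$ or a point of $Z$ hold $o(n)$ examples. Summing (5) over the others gives at least $(B+Q-o(1))n$ splits. Whp this holds uniformly over these depths.

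*Case 3: $k\ge s+2$ and $\rho>1$.* Fix $\gamma\in(0,1)$ and consider depth $\lfloor(1-\gamma)\log n\rfloor$, where $n|v|=\Theta(n^\gamma)$. Whp $g$ has risk $B+o(1)$, so the intervals $v$ on which $g=b$ have total length $1-o(1)$. By (3) and Lemma 4(b), examples that disagree with $b$ contribute $(B-o(1))n$ splits.

For the other examples, fix $\delta\in(0,\gamma)$ and an interval $v$ at distance at least $\delta$ from $Z$. Let $c$ be the most probable class on $v$, and $h$ a second most probable class. Condition on all labels and on the values of the examples outside class $c$. List the examples of class $c$ in the order in which the simulation splits them at $v$.

The remaining values are independent, and the simulation learns about them only by reading digits. So, when an example is about to be listed, its value has density proportional to $p_c$ on $v$. This holds even given everything read so far and the exact values of the examples listed earlier. Extend the list by fresh draws. It becomes an independent sequence with this density, independent of the examples of class $h$.

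Put $\lambda=\rho^{\gamma-\delta}$. Apply Lemma 3, with the examples of class $h$ in $v$ as red points and the first $\lfloor\lambda n_h(v)\rfloor$ entries of the list as blue points. Whp some subinterval has a red excess of at least
$$\frac{\gamma-o(1)}{\gamma-\delta}\,\log_\rho n>\Lambda .$$
If $g=b$ on $v$, then by (4) more than $\lambda n_h(v)$ examples of class $c$ must have been split at $v$.

These estimates are uniform in $v$. Summing over $v$ and letting $\delta\to0$, we get at least $(B+\rho^\gamma Q-o(1))n$ expected splits at this depth. Summing over depths amounts to integrating over $\gamma$. Fatou's lemma gives $\mathbb ED\ge(B+\kappa Q-o(1))\,n\log n$. □

Theorem 1 follows from Theorems 3 and 6 by letting $\varepsilon\to0$.

## 6. Evaluation on Standard Sources

For $k\ge s+2$ the cost is always $\Theta(n\log n)$, since $B>0$ and whp $\Lambda=O(\sqrt{n\log n})$. Lemma 4 gives the coefficient of $n\log n$ in three main situations.

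| Margin $p_{(1)}-p_{(2)}$ | Size of $\Lambda$ | Coefficient |
|---|---|---|
| bounded away from zero | $(1+o(1))\log_\rho n$ | $B+\frac{\rho-1}{\ln\rho}Q$ |
| vanishing to order $d$, as in Lemma 4(d) | $n^{d/(2d+1)+o(1)}$ | $\frac{d+1}{2d+1}(B+Q)$ |
| zero on a segment | $n^{1/2+o(1)}$ | $\frac12(B+Q)$ |

In the model of Kearns et al. (1997), a two-class target with $s$ intervals has each label flipped with probability $0<\eta<1/2$. For $k\le s+1$, Theorem 2 gives linear expected time. For $k\ge s+2$ the coefficient is
$$\eta+\frac{1-2\eta}{\ln\frac{1-\eta}\eta},$$
the Bayes error plus the logarithmic mean of the two class probabilities. It is about $0.22$, $0.46$, and $0.71$ for $\eta=0.01$, $0.1$, and $0.25$.

This coefficient tends to $1$ as $\eta\to1/2$. At $\eta=1/2$, however, the cost is $(\frac12+o(1))\,n\log n$ for every $k\ge2$. A faint signal thus costs almost twice as much as none. With a signal, the best chance clusters have logarithmic gain and are visible only at a fine resolution. Without one, their gain is of order $\sqrt n$.

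Finally, let the two class probabilities be $x$ and $1-x$. Then $s=2$, $B=Q=1/4$, and $d=1$. The best discretization into at most three intervals is found in linear expected time. Allowing a fourth interval raises the cost to $(\frac13+o(1))\,n\log n$ comparisons.

## 7. Conclusion

In the worst case, minimum training error discretization costs as much as sorting, even with two classes and one cut. On random samples its cost is governed by the spare intervals. With at most one, sorting can usually be skipped. With two or more, a definite fraction of its comparisons is necessary, and Theorem 1 identifies that fraction.

The results concern fixed $k$ and $m$, distinct values, and comparison algorithms that never err. The halving algorithm is efficient in running time, whereas for the algorithm of Section 4.2 we have shown only that its bookkeeping is polynomial. It remains open whether the optimal constant can be reached in $O(n\log n)$ total time, and how it changes when $k$ grows with $n$.
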